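# Do Optimal Transformers Attend to Their Own Topic? The Residual Connection Decides

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Li and Risteski (2023) proved that a one-layer masked language model on topic data attends preferentially to the query's own topic. Their analysis takes documents to be infinitely long, freezes the value matrix, and omits the residual connection. We show that the conclusion cannot be extended to the global optimum on finite documents. When words rarely repeat within a document, we determine the asymptotically optimal squared loss of their architecture, and prove that every near-optimal model *avoids* the query's topic. Restoring the residual connection reverses this. The model can then approach the Bayes risk, and with $\tau$ topics per document, every near-optimal model must *favor* the query's topic by a factor of order at least $\sqrt\tau$. This order is tight. Both phenomena occur on the same data distributions, and the lower bounds hold for arbitrary weights of arbitrary dimension.

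## 1 INTRODUCTION

Attention between related words is often read as a reflection of structure in the data. Li, Li and Risteski (2023), henceforth LLR, made this precise for documents that mix $\tau$ out of $T$ topics. Let $\Gamma$ be the average attention a word pays to positions of its own topic, divided by the average it pays to words of other topics. Their Theorem 3 shows that the optimal $\Gamma$ lies between constant multiples of $\tau$ and $T$.

That theorem assumes infinitely long documents, a symmetric attention pattern, and a value matrix frozen after a first training stage. One would hope to remove these assumptions and keep at least the inequality $\Gamma>1$. We prove that this is impossible. Once the assumptions are removed, the direction of the inequality can depend on the residual connection, which LLR leave out for simplicity.

## 2 OVERVIEW OF RESULTS

We study documents of length $N$ and topics of $v$ words, mainly with $N\ll v$. Masked language modeling sometimes shows the correct token at a target position, and sometimes a random one. In our regime, the only way to lower the squared loss by a constant is to copy the correct tokens and reject the random ones. The evidence that a token is correct is the presence of other words from its topic.

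### 2.1 Without a residual connection, attention avoids the topic

In this architecture a token is copied through the attention it pays to itself. Attending to supporting evidence dilutes that weight exactly when copying is warranted. It is better to ignore the supporting words, so that the softmax denominator shrinks when they are present.

**Theorem (Topic avoidance, informal).** *No choice of weights improves asymptotically on this strategy. Attention spent on the query's topic raises the loss at least proportionally, so every near-optimal model has $\Gamma\to0$.*

### 2.2 With a residual connection, attention seeks the topic

Now the residual path can copy the token while the head subtracts it. Dilution weakens the subtraction, so attending to the evidence becomes useful.

**Theorem (Topic seeking, informal).** *With a residual connection, the Bayes risk is asymptotically attainable. As $\tau$ grows, every near-optimal model has $\Gamma$ of order at least $\sqrt\tau$.*

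The table gives the excess loss, defined in (1), up to $o(1)$. The constant $r\approx1-1/\tau$ is defined in (3).

| Model | Excess loss |
|---|---|
| LLR's block value matrix, any attention | $1$ |
| Best residual-free head that favors the query's topic | $1/2$ |
| Best residual-free head | $r^2/(1+r^2)$ |
| Best head with a residual connection | $0$ |

## 3 PROBLEM SETUP

### 3.1 Topic models

We use LLR's distribution with finite $N$. There are $T$ disjoint topics of $v$ words each. A document chooses a uniform set $S$ of $\tau$ topics, where $2\le\tau\le T/2$. It then draws $N\ge2$ independent words from $P_S$, the uniform distribution on the words of these topics. Token $0$ is `[MASK]`, and $e_u\in\mathbb R^{Tv+1}$ is the one-hot vector of token $u$. We also regard $P_S$ as a vector.

### 3.2 Training objective

Each position is selected independently with probability $p_m$. A selected word is kept with probability $p$, replaced by a uniformly random word with probability $p$, and masked otherwise. As in LLR's Assumption 4, we fix $p,p_m\in(0,1/2)$. Constants denoted by $C$ and $c_\star$ are positive and depend at most on $p$ and $p_m$. Set
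$$a=1-(1-p)p_m,\qquad b=pp_m,\qquad m=1-a-b.$$

At a selected position, call the visible token $w$ the *query*. The other $n=N-1$ tokens form the *context* $c=(c_1,\dots,c_n)$. Given $S$, the context tokens are independent. Each is an *original* word drawn from $P_S$ with probability $a$, a uniform word with probability $b$, and $0$ with probability $m$.

We use two laws for $(S,w,c)$. Under **keep**, $w\sim P_S$. Under **rand**, $w$ is a uniform word independent of $S$. In both, $w$ is marginally uniform and is independent of $c$ given $S$.

Let $L(f)$ be the squared loss of a predictor $f(w,c)$, summed over selected positions, averaged, and divided by $p_mN$. This is the normalization in LLR's Appendix D.3. The bias–variance decomposition gives $L(f)=(1-p)(1-\frac1{\tau v})+p\,\mathcal E(f)$, where the *excess loss* is
$$\mathcal E(f)=\mathbb E_{\rm keep}\|f-e_w\|^2+\mathbb E_{\rm rand}\|f-P_S\|^2+\frac{1-2p}{p}\,\mathbb E\|f(0,c)-P_S\|^2.\tag{1}$$
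Every predictor has $\mathcal E\ge0$, so $\mathcal E\to0$ implies asymptotic Bayes optimality.

### 3.3 Transformer network architecture

Write $c_0=w$. A *head* is a predictor
$$f(w,c)=R_w+\sum_{i=0}^nA_iV_{c_i},\qquad A_i=\frac{k_w(c_i)}{Z},\qquad Z=\sum_{i=0}^nk_w(c_i),\tag{2}$$
with arbitrary vectors $R_u,V_u$ and arbitrary scores $k_w(u)>0$. It is *residual-free* if $R\equiv0$.

LLR's transformer is a residual-free head. Its values are $V_u=(W^E)^\top W^VW^Ee_u+b^{\rm pred}$, and its scores are exponentiated key–query products. Restoring the residual connection adds $R_w=(W^E)^\top W^Ee_w$. Our lower bounds apply to the general form (2), and our constructions use these tied-weight transformers.

For a word query, let $A_{\rm same}$ be the total attention on context words of the query's topic. Let $A_{\rm idle}$ be the total attention on position $0$ and on `[MASK]` tokens. Define
$$\Gamma=\frac{\text{mean of }A_i\text{ over context words in the topic of }w}{\text{mean of }A_i\text{ over context words in other topics}},$$
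with $\Gamma=1$ if either set is empty. For infinite documents this is the quantity $\frac{v-1}v\alpha+\frac1v\beta$ of LLR's Theorem 3. Statements about $\Gamma$ refer to the keep law, which is also the law at an ordinary, unselected position.

Limits are taken along sequences of problem sizes and heads. We write $Y=O_P(W)$ if $Y/W$ is bounded in probability, and "w.h.p." for probability tending to one.

## 4 WITHOUT A RESIDUAL CONNECTION, OPTIMAL ATTENTION AVOIDS THE TOPIC

Define
$$r=1-\frac{a}{(a+b)\tau},\qquad g=\frac1{1+r^2},\qquad J=(1-g)^2+r^2g^2=\frac{r^2}{1+r^2},\tag{3}$$
and the error terms
$$\varepsilon=\frac1N+\frac{\tau^2}{T},\qquad \delta=\Big(\frac Nv\Big)^{1/12}+\varepsilon\log^2\frac1\varepsilon .$$

**Theorem 1 (The cost of same-topic attention).** *Suppose $\varepsilon\le1/2$, and let $f$ be any residual-free head.*

1. *We have*
$$\mathcal E(f)\ge J+c_\star\,\mathbb E_{\rm keep}\big[A_{\rm same}+A_{\rm idle}/\tau\big]-C\delta .$$
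2. *If every word query scores each word of its own topic at least as high as each word of other topics, then $\mathcal E(f)\ge\frac12-C\delta$.*

**Theorem 2 (Optimal loss and optimal attention).** *Suppose $\tau\delta\to0$. The infimum of $\mathcal E$ over LLR's transformers is $J+o(1/\tau)$. Every sequence of residual-free heads with $\mathcal E\le J+o(1/\tau)$ has $\Gamma\to0$ in probability.*

The proofs are in Appendices B and C.

**Remark 1.** For fixed $\tau$, the hypothesis of Theorem 2 says only that $N,T\to\infty$ and $N=o(v)$. With BERT's rates $p_m=0.15$, $p=0.1$ and with $\tau=2$, we get $J\approx0.205$. In general $\frac12-J=\Theta(1/\tau)$.

**Remark 2.** The predictor that returns $e_w/2$ on words and $0$ on `[MASK]` has excess loss $\frac12+O(1/v)$. So a residual-free head that favors the query's topic does asymptotically no better than ignoring the document. The value matrix of LLR's Theorem 2 has columns of norm $O(v^{-1/2})$, so its excess loss tends to $1$ under any attention.

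## 5 WITH A RESIDUAL CONNECTION, OPTIMAL ATTENTION SEEKS THE TOPIC

**Theorem 3 (Tight trade-off between loss and topic preference).** *Suppose $\tau\to\infty$, $N/\tau\to\infty$, $T\ge N^2$ and $v\ge N^6$.*

1. *For every $\alpha\in[2,\tau]$, some transformer with a residual connection has $\Gamma=\alpha$ w.h.p. and*
$$\mathcal E\le C\Big(\frac\tau N+\frac{\tau^2}{\alpha^2N}\Big).$$
2. *Let $\Delta\ge1/N$ satisfy $\Delta\to0$ and $N\Delta=o(\tau^2)$. Every sequence of heads with $\mathcal E\le\Delta$ has*
$$\frac1\Gamma=O_P\Big(\frac{\sqrt{N\Delta}}{\tau}\Big).$$

The proof is in Appendix D. Taking $\alpha=\tau/\sqrt{N\Delta}$ shows that part 2 is tight up to constants whenever $\Delta\ge\tau/N$. In particular, excess loss $O(\tau/N)$ is attainable and forces $\Gamma$ to have order at least $\sqrt\tau$. It forces no larger order.

Theorems 2 and 3 can be applied to the same data.

**Corollary 4 (Same data, opposite attention).** *Let $N=\tau^2$, $T=\tau^4$, $v=\tau^{16}$ and $\tau\to\infty$. Consider any transformers whose loss is within $o(1/\tau)$ of the infimum for their architecture. Without the residual connection, $\Gamma\to0$ in probability. With it, $\Gamma\to\infty$ in probability.*

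These parameters satisfy LLR's asymptotic Assumption 3.

**Remark 3.** The proof of Theorem 3 also identifies the mechanism. Lemma 1 assigns each word an effective diagonal value $\lambda_w$. Under the hypotheses of part 2, $\lambda_w<0$ w.h.p., so the head suppresses the query token.

## 6 RELATED WORKS

The closest work is LLR. Their Theorem 5, for a frozen diagonal value matrix, bounds same-topic attention above by a multiple of same-word attention. It does not order same-topic and different-topic attention. Their Table 4 reports runs in which a word attends most to itself, then to other topics, and least to other words of its own topic. Our optimal residual-free construction has this ordering, although those runs use cross-entropy and a small vocabulary. Im et al. (2026) describe token associations early in training, whereas we study global optima.

Gabet, Boursier and Boyer (2026) study Gaussian mixtures with infinite prompts. They show that one head generally cannot represent the Bayes denoiser while two can, and they use residual heads to denoise in context. Gong (2026) observes that a residual-free one-layer model for the N-back task detects a match only through where it attends, and that some trained models attend away from the match. Dong, Cordonnier and Loukas (2021) show that residual connections counteract rank collapse with depth. To our knowledge, no earlier result shows that the residual connection reverses the attention preference of all near-optimal models.

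Several ingredients have precedents. Counting through the softmax denominator appears in Weiss, Goldberg and Yahav (2021). Detecting replaced tokens is the objective of Clark et al. (2020). McDougall et al. (2023) identified copy suppression empirically. Trockman and Kolter (2023) found positive key–query diagonals paired with negative value diagonals in vision transformers. Lemma 1 uses the classical maximal-volume choice of basis, as in Awerbuch and Kleinberg (2004). Lemma 3 is a symmetrization argument of Kolmogorov–Rogozin type.

## 7 DISCUSSION

### 7.1 How short must documents be?

For fixed $\tau$, the scale $N\asymp v$ in Theorem 2 is the right one. Beyond it, a word can be verified by its own repetitions.

**Proposition 5 (Long documents).** *Fix $\tau$, and let $T$, $v$ and $N/v$ tend to infinity. Some residual-free transformers have $\mathcal E\to0$ and $\Gamma\to\infty$ in probability. Their weights do not depend on how words are grouped into topics.*

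The proof is in Appendix E.

### 7.2 What do the results not cover?

Like LLR's theorems, ours concern one head and the squared loss. As in their Theorem 3, the attention pattern is determined by the kept and randomly replaced tokens. We make no claim about cross-entropy, or about which solution gradient descent reaches. We have not optimized the polynomial conditions relating $\tau$, $N$, $T$ and $v$.

## 8 CONCLUSION

Topic structure in the data does not by itself determine whether optimal attention follows topics. On a single family of distributions, every near-optimal model avoids the query's topic without a residual connection and seeks it with one. The regime $N\asymp v$ and the cross-entropy loss remain open.

# Supplementary Material

## A EVERY HEAD HAS EFFECTIVE DIAGONAL VALUES

Value vectors may be huge and may cancel each other. The following lemma handles this by a dimension count, with no bound on the weights.

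**Lemma 1.** *For every head and all $B,\zeta>0$, there are real numbers $\rho_u,\lambda_u$, indexed by words, such that each event below has probability at most $60(B/\zeta)\sqrt{N/v}$.*

1. *Under keep: $\|f\|\le B$ and $|f_w-\rho_w-\lambda_wA_0|>\zeta$.*
2. *Under rand: the same event.*
3. *Under keep, for any fixed $i\ge1$: $c_i\ne0$, $\|f\|\le B$ and $|f_{c_i}-\lambda_{c_i}A_i|>\zeta$.*

*For a residual-free head we may take $\rho\equiv0$.*

*Proof.* Put $x=(B/\zeta)\sqrt{N/v}$. We may assume $x<1$ and, by symmetry, $i=1$.

Fix a topic $t$. Choose one of the three cases uniformly, and condition its distinguished token ($w$ or $c_1$) to lie in $t$. Call this token $u$. Let $\xi$ record the case and all the other tokens. Then $u$ is uniform in $t$ and independent of $\xi$.

By (2), the output $y(u,\xi)$ satisfies
$$y(u,\xi)\in\omega_1(u,\xi)R_u+\omega_2(u,\xi)V_u+H_\xi ,$$
where $H_\xi$ is a subspace of dimension at most $N$ that does not depend on $u$. In cases 1 and 2, $\omega=(1,A_0)$ and $H_\xi$ is spanned by the context values. In case 3, $\omega=(0,A_1)$ and $H_\xi$ is spanned by $R_w,V_w,V_{c_2},\dots,V_{c_n}$. For a residual-free head, set $\omega_1=0$ throughout. Wherever $\|y\|>B$, redefine both $y$ and $\omega$ to be zero. The inclusion still holds.

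Draw $K=\lceil1/x\rceil$ independent copies $\xi_j$, and write $\omega^j=\omega(u,\xi_j)$ and $y^j=y(u,\xi_j)$. Among the index sets that give a basis of $\operatorname{span}\{\omega^j\}$, let $\Pi$ maximize the volume of the basis. Break ties by the sum of independent uniform labels attached to the samples. Since $|\Pi|\le2$, exchangeability gives $\Pr(K\in\Pi)\le2/K$.

Define $\Pi'$ in the same way from the first $K-1$ samples. Let $\ell_u\in\mathbb R^2$ be the least-norm solution of $\langle\omega^j,\ell_u\rangle=(y^j)_u$ for $j\in\Pi'$.

Suppose $K\notin\Pi$. Then $\Pi=\Pi'$, and $\omega^K=\sum_{j\in\Pi}\theta_j\omega^j$ for some coefficients $\theta_j$. Exchanging $j$ for $K$ multiplies the volume by $|\theta_j|$, so $|\theta_j|\le1$. Hence $y^K-\sum_j\theta_jy^j$ has norm at most $3B$ and lies in $H=\sum_{j\le K}H_{\xi_j}$. Its $u$-th coordinate therefore satisfies
$$|(y^K)_u-\langle\omega^K,\ell_u\rangle|\le3B\,\|\mathrm{Proj}_He_u\|.$$

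The subspace $H$ is independent of $u$, so $\mathbb E\|\mathrm{Proj}_He_u\|^2\le KN/v$. By Markov's inequality, the left side exceeds $\zeta$ with probability at most $2/K+9Kx^2\le20x$.

Fix the first $K-1$ samples and labels so that this bound holds conditionally, and set $(\rho_u,\lambda_u)=\ell_u$. Each of the three cases then fails with probability at most $60x$. Repeat for every topic $t$. ∎

## B PROOF OF THEOREM 1

### B.1 A sharp inequality for softmax denominators

We use the bounds $\frac12\le r\le1-\frac1{2\tau}$, $\frac12\le g\le1$ and $J\le\frac12$, and the identity $1-g=r^2g$.

**Lemma 2.** *Suppose $\varepsilon\le1/2$, and condition both laws on a query $w$ in topic $t$. For any $z_0>0$ and any function $k\ge0$ on tokens, set*
$$U=\frac1{z_0+\sum_{i=1}^nk(c_i)},\qquad X=\sum_{i\ge1:\,c_i\in t}k(c_i),\qquad X_0=z_0+\sum_{i\ge1:\,c_i=0}k(0).$$
*Then*
$$\mathbb E_{\rm keep}(1-U)^2+\mathbb E_{\rm rand}U^2\ge J+c_\star\mathbb E_{\rm keep}\Big[(U-g)^2+\min(X,1)+\frac{\min(X_0,1)}\tau\Big]-C\varepsilon\log^2\frac1\varepsilon .$$

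*Proof.* **Step 1: compare Laplace transforms.** Let $F(s)=\mathbb E_{\rm keep}e^{-s/U}$ and $F_0(s)=\mathbb E_{\rm rand}e^{-s/U}$. Let $d_j(s)$ be the average of $1-e^{-sk(u)}$ over the words of topic $j$. Let $\bar d$ be the average of $d_1,\dots,d_T$, and let $d_0=1-e^{-sk(0)}$. Then
$$\mathbb E[e^{-s/U}\mid S]=e^{-sz_0}\Big(1-md_0-b\bar d-\frac a\tau\sum_{j\in S}d_j\Big)^n .$$

Replace $(1-y)^n$ by $e^{-ny}$, which costs at most $1/n$ for $y\in[0,1]$. Then draw the unconditioned topics of $S$ independently from $[T]$, which costs at most $\tau^2/T$ in total variation. It follows that $F$ and $F_0$ are within $2\varepsilon$ of
$$\tilde F=e^{-h-x-nb\bar d-(\tau-1)\psi}\qquad\text{and}\qquad\tilde F_0=e^{-h-nb\bar d-\tau\psi},$$
respectively, where
$$h=sz_0+nmd_0,\qquad x=\frac{nad_t}\tau,\qquad\psi=-\log\Big(\frac1T\sum_{j=1}^Te^{-nad_j/\tau}\Big).$$

Jensen's inequality gives $\psi\le na\bar d/\tau$. Therefore
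$$(1-r)(nb\bar d+\tau\psi)=\frac{b\,(na\bar d/\tau)+a\psi}{a+b}\ge\psi ,$$
which rearranges to $-\log\tilde F\ge-r\log\tilde F_0+x+(1-r)h$.

Put $\chi(s)=\min\{1,\,x+(1-r)h\}$, a nondecreasing function of $s$. Then $\tilde F_0\ge\tilde F^{1/r}(1+\chi)$. Since $y\mapsto y^{1/r}$ is $2$-Lipschitz on $[0,1]$,
$$F_0\ge F^{1/r}(1+\chi)-10\varepsilon .$$
Let $s_0=4\log(1/\varepsilon)\ge2$. The identity $\mathbb E_{\rm rand}U^2=\int_0^\infty sF_0(s)\,ds$ now yields
$$\mathbb E_{\rm rand}U^2\ge\int_0^{s_0}sF^{1/r}ds+\int_0^{s_0}sF^{1/r}\chi\,ds-5\varepsilon s_0^2.\tag{B.1}$$

**Step 2: reduce to a pointwise inequality.** Let $\kappa=1/r-1$. The tangent to the convex function $y^{1/r}$ at $y=e^{-s/g}$ gives
$$F(s)^{1/r}\ge r^{-1}e^{-\kappa s/g}F(s)-\kappa e^{-s/(rg)}.$$
Hence $\mathbb E_{\rm keep}(1-U)^2+\int_0^{s_0}sF^{1/r}ds\ge\mathbb E_{\rm keep}\Psi(U)$, where
$$\Psi(U)=(1-U)^2-r(1-r)g^2+\frac1r\int_0^{s_0}se^{-s(1/U+\kappa/g)}ds .$$
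We claim that for every $U>0$,
$$\Psi(U)\ge J+\tfrac12(U-g)^2-C\varepsilon s_0.\tag{B.2}$$

For $U>4$, drop the integral and use $(U-1)^2-\frac14\ge\frac12+\frac12(U-\frac12)^2$.

For $U\le4$, extending the integral to infinity adds at most $\int_{s_0}^\infty se^{-s/4}ds=(4s_0+16)\varepsilon$. The extended integral equals $\phi^2$, where
$$\phi=\frac{gU}{g+\kappa U}=gr+r^2(U-g)-\frac{r(1-r)(U-g)^2}{g+\kappa U}.$$
Using $\phi^2\ge g^2r^2+2gr(\phi-gr)$ and $g+\kappa U\ge g$, we get
$$\phi^2/r\ge rg^2+2gr^2(U-g)-2r(1-r)(U-g)^2 .$$
Now add $(1-U)^2-r(1-r)g^2$. The terms linear in $U-g$ cancel because $1-g=r^2g$. What remains is $J+(1-2r(1-r))(U-g)^2$. Since $2r(1-r)\le\frac12$, this proves (B.2).

**Step 3: extract the attention terms.** Let $D=\mathbb E_{\rm keep}(U-g)^2$. Restrict the second integral in (B.1) to $[1,2]$. By (B.2), the left side of the lemma is at least
$$J+D/2+\chi(1)F(2)^2-C\varepsilon s_0^2 .$$
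If $D\le1/32$, then $\Pr_{\rm keep}(U<1/4)\le16D\le1/2$, so $F(2)\ge e^{-8}/2$. Otherwise $D\ge\chi(1)/32$. In either case, $D/2+\chi(1)F(2)^2\ge c_\star(D+\chi(1))$.

Finally, $\min(y,1)$ is subadditive and at most $2(1-e^{-y})$. Thus
$$\mathbb E_{\rm keep}\min(X,1)\le2n\Big(\frac a\tau+\frac bT\Big)d_t(1)\le4x(1),\qquad\mathbb E_{\rm keep}\min(X_0,1)\le2h(1).$$
Both expectations are also at most $1$, and $1-r\ge1/(2\tau)$. It follows that $\mathbb E_{\rm keep}[\min(X,1)+\min(X_0,1)/\tau]\le4\chi(1)$. ∎

### B.2 From denominators to heads

Let $\eta=(N/v)^{1/12}$. We may assume $\eta\le1/4$, since otherwise the theorem is trivial for large $C$. Apply Lemma 1 with $B=2/\eta$ and $\zeta=\eta^2$. Each exceptional event has probability at most $120\eta^3$.

Let $G=\lambda_wA_0$. Set $\lambda'_w=\lambda_w$ if $\lambda_w>0$, and $\lambda'_w=\eta^2$ otherwise. Define
$$U=\frac{\lambda'_wA_0}{1+\eta\lambda'_wA_0}.$$
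Checking the cases $G\le0$, $0<G\le1$ and $G>1$ shows that
$$0<U<1/\eta,\qquad U\le|G|+\eta^2,\qquad|1-U|\le|1-G|+\eta\mathbf 1_{U<1}.$$

Outside the exceptional events, we claim that
$$\|f-e_w\|^2\ge(1-U)^2-4\eta,\qquad\|f-P_S\|^2\ge U^2-6\eta .$$
If $\|f\|>B$, both left sides exceed $\eta^{-2}$, which suffices. Otherwise, look at coordinate $w$ and use $|f_w-G|\le\eta^2$ and $P_S(w)\le1/v\le\eta^2$.

Both $(1-U)^2$ and $U^2$ are at most $\eta^{-2}$, so the exceptional events cost $O(\eta)$. Hence
$$\mathcal E(f)\ge\mathbb E_{\rm keep}(1-U)^2+\mathbb E_{\rm rand}U^2-C\eta .$$

For each $w$, the variable $U$ has the form in Lemma 2, with $k=k_w/(\lambda'_wk_w(w))$ and $z_0=\eta+k(w)$. Moreover,
$$A_{\rm same}=\frac X{1/U-\eta},\qquad A_{\rm idle}\le\frac{X_0}{1/U-\eta}.$$
If $U\le2$, these denominators are at least $1/4$. If $U>2$, then $(U-g)^2\ge1$. So in all cases
$$A_{\rm same}+A_{\rm idle}/\tau\le4\min(X,1)+4\min(X_0,1)/\tau+(U-g)^2 .$$
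Applying Lemma 2 and averaging over $w$ proves part 1.

Under the hypothesis of part 2, we have $d_t\ge\bar d$. Hence $x\ge\psi$ and $\tilde F_0\ge\tilde F$. So (B.1) holds with $r=1$ and $\chi=0$. Step 2 holds with $r=1$ and $g=J=1/2$, which proves part 2. ∎

## C PROOF OF THEOREM 2

**Step 1: the construction.** Eventually $\tau\le N\le v$. Put
$$q=a+b,\qquad\theta=(\tau/N)^{1/3},\qquad\lambda=g(\theta+r)/\theta\le2/\theta .$$
Take $W^E=I$, so that all values and all positive scores are realizable. Let $V_0=0$, and let $V_u=\lambda e_u$ for words $u$.

A word query $w$ gives score $\theta qn$ to the word $w$, score $1$ to words of other topics, and score $0$ to everything else. A `[MASK]` query attends only to `[MASK]`, so it outputs zero. Zero scores are limits of positive ones, and the loss is continuous in this limit.

**Step 2: its loss.** Let $t$ be the topic of $w$. Let $M$ count the context words outside $t$, and let $j$ count the copies of $w$ in the context. Given $w$ and $S$, the variable $M$ is binomial. Its mean is $n(qr-b/T)$ if $t\in S$, and $n(q-b/T)$ otherwise. Both means are at least $n/4$. The event $M<n/8$ therefore has probability $O(1/N)$ and contributes $O(1/(\theta^2N))$ to the loss.

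Suppose $M\ge n/8$. We have $\mathbb E\|\sum_{i\ge1:\,c_i\ne0}e_{c_i}\|^2\le n+n^2/v\le2n$, so the coordinates of $f$ other than $w$ contribute $O(1/(\theta^2N))$. Also $f_w\le(1+j)G$, with equality when $j=0$, where
$$G=\frac{g(\theta+r)}{\theta+M/(qn)} .$$
As a function of $M/n\in[1/8,1]$, $G$ and its first two derivatives are uniformly bounded. So the event $j\ge1$ contributes $O(\mathbb E j^2)=O(N/v)$.

Since $f$ has nonnegative entries, $\|f-P_S\|^2\le\|f\|^2+1/v$. Under rand, $t\in S$ with probability $\tau/T$. A second-order expansion around the mean of $M/n$ gives
$$\mathcal E\le(1-g)^2+g^2\Big(\frac{\theta+r}{\theta+1}\Big)^2+C\Big(\frac1{\theta^2N}+\frac\tau T+\frac Nv\Big).$$
Now $\frac{\theta+r}{\theta+1}\le r+\theta/\tau$ and $1/(\theta^2N)=\theta/\tau$. Hence $\mathcal E\le J+o(1/\tau)$. Theorem 1 gives the matching lower bound.

**Step 3: the attention ratio.** Suppose $\mathcal E\le J+o(1/\tau)$. Theorem 1 gives $\mathbb E_{\rm keep}[\tau A_{\rm same}+A_{\rm idle}]\to0$. So the total attention on other topics tends to $1$ in probability. W.h.p. the context has at least $n/(4\tau)$ words in the query's topic. Therefore $\Gamma\le8\tau A_{\rm same}$ w.h.p., and this tends to $0$ in probability. ∎

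## D PROOF OF THEOREM 3

### D.1 The construction

Let $x=(\alpha-1)a/\tau\le1$ and $\rho=(2+x)/x\le12\tau/\alpha$. Take
$$W^E=\sqrt\rho\,\mathrm{diag}(0,1,\dots,1),\qquad W^V=-2I,\qquad b^{\rm pred}=0 .$$
Then $R_u=\rho e_u$ and $V_u=-2\rho e_u$ for words, and $R_0=V_0=0$. All scores involving `[MASK]` equal $1$. Let a word give score $n$ to itself, $\alpha$ to the other words of its topic, and $1$ to all other words.

Some word repeats with probability at most $N^2/v\le N^{-4}$. The loss is always $O(\tau^2)$, so this event is negligible. Suppose no word repeats, and let $M$ count the context words in the query's topic. Then
$$f_w=G(M):=\rho\,\frac{(\alpha-1)M}{2n+(\alpha-1)M}.$$
The function $G$ is $(3\tau/n)$-Lipschitz, with $G(0)=0$ and $G(na/\tau)=1$. We bound the contributions to (1) in turn.

- Under keep, $M\sim\mathrm{Bin}(n,a/\tau+b/T)$, so $\mathbb E(G-1)^2=O(\tau/N)$.
- Under rand, $\mathbb EM^2\le n\,\mathbb EM\le n^2/T$, so $\mathbb EG^2\le9\tau^2/T=O(\tau/N)$.
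- The other coordinates of $f$ have squared norm at most $\rho^2(\alpha^2M+n)/n^2$. Its expectation is $O(\tau/N+\tau^2/(\alpha^2N))$.
- A `[MASK]` query has $\|f\|^2\le4\rho^2/N$.

Together with $\|P_S\|^2\le1/v$, these give the claimed loss. W.h.p. no word repeats and both sets in the definition of $\Gamma$ are nonempty, and then $\Gamma=\alpha$. ∎

### D.2 A lemma on concentrated sums

**Lemma 3.** *Let $Y_1,\dots,Y_n$ be i.i.d. real random variables. Suppose $\Pr(|\sum_iY_i-z|\le\sigma)\ge0.99$ and $\Pr(Y_1\le h)\ge\varphi\ge16/n$. Then $z\le nh+17\sigma\sqrt{n/\varphi}$.*

*Proof.* Take independent copies $Y_i'$, and let $Q^2=\sum_i(Y_i-Y_i')^2$. Given their absolute values, the differences have independent uniform signs. By the Paley–Zygmund inequality, $|\sum_i(Y_i-Y'_i)|\ge Q/2$ with conditional probability at least $3/16$. This sum exceeds $2\sigma$ in absolute value with probability at most $0.02$. Hence $\Pr(Q>4\sigma)<0.11$.

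Let $\mu$ be a median of $Y_1$. The number of indices with $Y_i\ge\mu$ and $Y'_i\le h$ is binomial with mean at least $n\varphi/2\ge8$. By Chebyshev's inequality, it is at least $n\varphi/4$ with probability at least $1/2$. This event intersects $\{Q\le4\sigma\}$, so $\mu\le h+8\sigma/\sqrt{n\varphi}$.

Let $W=\sum_i(Y_i-\mu)_+^2$. The sub-sum over indices with $Y'_i\le\mu$ is at most $\min(W,Q^2)$. Given the $Y_i$, it has mean at least $W/2$, so it is at least $W/4$ with probability at least $1/3$. Thus $\Pr(W>64\sigma^2)\le0.33$.

With positive probability, both $W\le64\sigma^2$ and $z\le\sigma+\sum_iY_i$. By Cauchy–Schwarz, $z\le\sigma+n\mu+8\sigma\sqrt n$. Substituting the bound on $\mu$ finishes the proof. ∎

### D.3 The lower bound on $\Gamma$

**Step 1: remove the query's topic.** Draw $(S,w,c)$ under keep, recording which context words are original. Let $t$ be the topic of $w$. Choose $t'$ uniformly outside $S$, and put $S'=(S\setminus\{t\})\cup\{t'\}$. Form $c'$ from $c$ by replacing each original word of topic $t$ with a fresh uniform word of topic $t'$. Let $c''$ be a fresh context generated from $S'$. Both $(S',w,c')$ and $(S',w,c'')$ follow the rand law conditioned on $t\notin S'$, an event of probability at least $1/2$.

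Write $k=k_w$, and let $Z,Z',Z''$ be the three denominators. Let $X$ and $X'$ be the total scores of the removed and the inserted words. Put
$$\Xi=X+X',\qquad z=Z'-k(w).$$
Then $Z-Z'=X-X'$. Given $w$, $S'$, $c'$ and the record of original positions, the topic $t'$ is uniform in $S'$. Hence $\mathbb E[X'/z]\le1/\tau$, and
$$X'=O_P(z/\tau).\tag{D.1}$$
In particular, w.h.p. $X'\le Z'/2\le Z$, and so $\Xi\le2Z$.

**Step 2: the denominator must be stable.** Apply Lemma 1 with $B=2$ and $\zeta=1/N$. Each exceptional event has probability $O(N^{-3/2})$. So w.h.p. none occurs at the three queries or at any position of $c$.

By (1) and Markov's inequality, $\|f(w,c)-e_w\|$, $\|f(w,c')\|$ and $\|f(w,c'')\|$ are all $O_P(\sqrt\Delta)$. In particular, all three outputs have norm at most $2$ w.h.p. With $\Lambda=\lambda_wk(w)$, it follows that
$$\Lambda\Big(\frac1Z-\frac1{Z'}\Big)=1+O_P(\sqrt\Delta),\qquad\Lambda\Big(\frac1{Z'}-\frac1{Z''}\Big)=O_P(\sqrt\Delta).\tag{D.2}$$

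The first relation gives $|\Lambda|\ge ZZ'/(2\Xi)$ w.h.p. Since $k(w)\le Z'$,
$$|\lambda_w|\ge Z/(2\Xi)\quad\text{w.h.p.}\tag{D.3}$$
The second relation then gives $|Z'-Z''|=O_P(\sqrt\Delta\,\Xi Z''/Z)$. As $\Xi\le2Z$ and $\Delta\to0$, this implies $Z''\le2Z'\le4Z$ w.h.p. Therefore
$$|Z'-Z''|=O_P(\sqrt\Delta\,\Xi).\tag{D.4}$$

**Step 3: many words must have small scores.** W.h.p. the words in $(w,c)$ are distinct, and then $\sum_{i\ge1:\,c_i\ne0}f_{c_i}^2\le\|f-e_w\|^2$. Since $n\zeta^2\le\Delta$, case 3 of Lemma 1 gives
$$\sum_{i\ge1:\,c_i\ne0}\lambda_{c_i}^2\,k(c_i)^2/Z^2=O_P(\Delta).$$
Let $\mathcal U$ be the set of words $u$ with $|\lambda_u|\ge|\lambda_w|$. By (D.3),
$$\sum_{i\ge1:\,c_i\in\mathcal U}k(c_i)^2=O_P(\Delta\,\Xi^2).\tag{D.5}$$

Since $w$ is uniform, $\Pr(|\mathcal U|\le yTv)\le y$ for all $y>0$. So $\varphi=b|\mathcal U|/(2Tv)$ satisfies $1/\varphi=O_P(1)$.

Let $h$ be a median of $k$ on $\mathcal U$. A context token is a uniform word with probability $b$. Whatever the topic set, it therefore falls in each of the sets
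$$\{u\in\mathcal U:k(u)\ge h\}\qquad\text{and}\qquad\{u\in\mathcal U:k(u)\le h\}$$
with probability at least $\varphi$. W.h.p. at least $n\varphi/2$ tokens of $c$ fall in the first set. Then (D.5) yields
$$h=O_P\big(\sqrt{\Delta/n}\;\Xi\big).$$

**Step 4: combine the two constraints.** Condition on everything except $c''$. This fixes $\Xi$, $z$, $h$ and $\varphi$. Let $\sigma$ be the conditional $0.99$-quantile of $|Z''-Z'|$. By Markov's inequality, for every $y>0$,
$$\Pr(\sigma>y\sqrt\Delta\,\Xi)\le100\Pr(|Z''-Z'|>y\sqrt\Delta\,\Xi).$$
So (D.4) gives $\sigma=O_P(\sqrt\Delta\,\Xi)$.

W.h.p. $n\varphi\ge16$, and Lemma 3 applies conditionally to $Y_i=k(c''_i)$. It gives
$$z=O_P\big(\sqrt{N\Delta}\,(X+X')\big).$$
By (D.1) and $\sqrt{N\Delta}=o(\tau)$, the term with $X'$ can be absorbed into the left side. Thus $z=O_P(\sqrt{N\Delta}\,X)$.

The words of $c$ outside topic $t$ also occur in $c'$, so their total score is at most $z$. W.h.p. there are at least $n/8$ of them. The words of $c$ in topic $t$ have total score at least $X$, and there are $O_P(n/\tau)$ of them. Hence
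$$\frac1\Gamma=O_P\Big(\frac z{\tau X}\Big)=O_P\Big(\frac{\sqrt{N\Delta}}\tau\Big).$$

Finally, the bound on $z$ and (D.1) give $X'/X\to0$ in probability, so $Z>Z'$ w.h.p. The first relation in (D.2) then forces $\lambda_w<0$, as claimed in Remark 3. ∎

## E PROOF OF PROPOSITION 5

Take $W^E=I$, $V_0=0$, and $V_u=e_u$ for words $u$. Let each word give itself the score $\beta=v\sqrt{\min(N/v,T)}$, and let all other scores be $1$. Let $j$ count the copies of $w$ in the context.

Under keep, $j$ is binomial with mean at least $an/(\tau v)\to\infty$. So $\beta j/n\to\infty$ in probability. Hence $\|f-e_w\|\to0$ and $\Gamma\to\infty$ in probability.

Under rand, $\mathbb Ej\le n/(Tv)$, so $\beta(1+j)/n\to0$ in probability. The attention on the word $w$ therefore vanishes. The rest of the output has norm at most $n^{-1}\|\sum_{i\ge1:\,c_i\ne0}e_{c_i}\|$, whose second moment is at most $1/n+1/v$. The same bound applies to a `[MASK]` query.

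All outputs are bounded and $\|P_S\|\to0$. So each term of (1) tends to zero. ∎
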